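# Learning to Hide Your Private Data: A Spectral Characterization of Sample Complexity When the Public Distribution Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user can protect a private attribute by distorting her public data before releasing it. Designing the distortion requires the link between the two, which must be learned from volunteers who disclose both. We characterize how many such samples are needed. We assume that the alphabets are finite, that the distribution of the public data is known for both users and volunteers, and that the link is arbitrary but common to the two populations.

First, for every closed convex utility constraint, we show that the best worst-case leakage attainable from $n$ samples is described by the known-prior program with one added spectral penalty. The bounds match up to constant factors in the leakage $\varepsilon$ and a factor $O(\varepsilon^{-2})$ in $n$. The constants depend only on the number of private values and a lower bound on their probabilities.

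Second, we consider bounded metric distortions, unbiased samples, and mappings that may read the user's own attribute. The cost of approaching the optimal tradeoff of every prior is then governed by one quantity: the least number of large principal inertia components of a low-distortion channel. Up to constant factors in the distortion slack and polynomial losses in the accuracy parameters, this quantity gives both the number of samples needed and the number of bits needed to specify the mapping.

Third, for $d$ features under Hamming distortion and at fixed accuracy, this quantity is polynomial in $d$ for mixtures of polynomially many product distributions, and is $e^{o(d)}$ for every stationary ergodic source. Quantization at small distortion needs exponentially many cells whenever the entropy is linear in $d$.

## I. Introduction

Data that looks harmless, such as a list of television ratings, can reveal what a person keeps to herself, such as her political views. Calmon and Fawaz [1] proposed passing such data through a random mapping before release. The mapping minimizes the information leaked about the private attribute under a utility constraint, and its guarantee holds against every inference algorithm. Computing it requires the *prior*, the joint distribution of the private and public data.

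Salamatian et al. [2] applied this framework to real data and met two obstacles. The prior must be estimated from the few people who disclose their private attribute, and the alphabet is huge. Their survey had 1,218 respondents and $6^{50}$ possible rating vectors. They bounded the damage done by a mismatched prior, and they reduced the alphabet by quantization.

Their guarantees, and later ones [3]–[5], need a number of samples that grows with the alphabet size, the number of cells, or the $\chi^2$-information of the mapping. All three are typically exponential in the number of features. The basic question remained open: for given public data and a given notion of utility, how much must one learn about a private attribute in order to hide it?

We answer this question when the distribution of the public data is known, so that only its link to the private attribute must be learned. We assume no smoothness or parametric form for that link.

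Our first contribution concerns the unknown prior. Theorem 1 characterizes the minimax leakage for every closed convex utility constraint and every known sampling bias that depends only on the public data. The answer is the program of [1] plus a convex penalty, which measures how hard the mapping is to audit from samples. An algorithm that alternates between designing and auditing attains this value. No method does better, apart from constant factors in the leakage $\varepsilon$ and a factor $O(\varepsilon^{-2})$ in the sample size. The constants depend only on the number of private values and a lower bound on their probabilities.

Our second contribution concerns large alphabets. For bounded metric distortions and unbiased samples, the right measure of alphabet size is the number of large principal inertia components that a low-distortion channel must have. When the mapping may read the user's attribute, Theorem 2 shows that this number governs both the samples and the bits needed to approach the optimum of *each* prior. In this sense the two obstacles of [2] are the same obstacle. We also show that this per-prior statement fails if the mapping cannot read the attribute.

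Our third contribution is to bound this number under Hamming distortion (Theorem 3). It is at most exponential in the dependence among the features, times a polynomial at fixed accuracy, whereas the size of a quantizer is exponential in their entropy. All our results concern samples and description length. We do not claim running time polynomial in the number of features.

Section II states the problem. Sections III and IV treat the two obstacles, and Section V applies the results to high-dimensional data. Section VI discusses related work, and Section VII concludes.

## II. Problem Statement

In this section we fix the notation and the threat model, and then formalize the two challenges.

### A. Notations

All alphabets are finite, and logarithms are natural unless marked otherwise. The private attribute $A$ takes $m\ge2$ values. The public data $B\in\mathcal B$ has distribution $\mu$. We write $|\cdot|$ for the Euclidean norm, and $\|g\|^2=\mathbb E|g|^2$ for a scalar or vector function $g$ of $B$ or of the released data $\hat B$.

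For a mapping $W=p_{\hat B|B}$, define
$$
(T_Wg)(\hat b)=\mathbb E[g(B)\mid \hat B=\hat b]-\mathbb E[g(B)].
$$
The operator $T_W$ is a linear contraction, and
$$
\|T_Wg\|^2=\sum_{\hat b}\frac{\left|\sum_b\mu(b)W(\hat b|b)\,(g(b)-\mathbb Eg)\right|^2}{\sum_b\mu(b)W(\hat b|b)},
$$
with $0/0=0$. This expression is continuous and convex in $W$. It is linear in the Gram matrix $K(b,b')=\langle g(b),g(b')\rangle$.

The *principal inertia components* (PICs) of $W$ are the eigenvalues of $T_W^*T_W$ on scalar functions [6]. If $B\to X\to X'\to\hat B$ is a Markov chain, then $T_W$ is the corresponding operator for $(X,X')$ composed with two contractions. Hence processing at either end cannot increase the $i$-th largest PIC.

We use the minimax theorem [7] in the following form: for a continuous convex-concave function on a product of compact convex sets, the minimum and the maximum can be exchanged.

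### B. Threat Model

The prior is determined by $\mu$ and by the *link* $f(b)=p_{A|B}(\cdot|b)\in\mathbb R^m$. The adversary knows the prior and the mapping in use. As in [1], [2], the leakage is
$$
J(f,W)=I(A;\hat B),\qquad A\to B\to\hat B .
$$
Fix $0<\alpha\le 1/(2m)$. Let $\mathcal F$ be the set of all links under which every value of $A$ has probability at least $\alpha$. This set is closed and convex. For $f\in\mathcal F$, Pinsker's inequality and the bound of relative entropy by $\chi^2$-divergence give
$$
\|T_Wf\|^2\le J(f,W)\le\|T_Wf\|^2/\alpha. \tag{1}
$$

### C. Privacy-Accuracy Framework

Utility is expressed by a nonempty closed convex set $\mathcal W$ of admissible mappings. The main example is a budget $\mathbb E\rho(B,\hat B)\le\Delta$ for an arbitrary distortion $\rho$ with values in $[0,\infty]$. This covers both the erasures and the exchanges used in [2]. A designer who knows $f$ solves $\min_{W\in\mathcal W}J(f,W)$.

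### D. Practical Challenges

**Unknown prior.** The designer observes $n$ independent volunteers, with $B_i\sim\nu$ and $A_i\sim f(B_i)$. He knows $\mu$ and $\nu$, but not $f$. The samples are *unbiased* if $\nu=\mu$. An *$n$-sample design* is a possibly randomized rule that turns the samples into a mapping $W\in\mathcal W$. The minimax leakage is
$$
L_n=\inf_{\text{designs}}\ \sup_{f\in\mathcal F}\ \mathbb E\,J(f,W).
$$

**Large data.** An *$\ell$-bit design* prepares a list of at most $2^\ell$ admissible mappings, possibly from a random seed, before seeing anything about $f$. It then selects one of them by any rule, with full knowledge of $f$. This covers every parametrization of the mapping by $\ell$ bits.

An $n$-sample design is also an $(n\log_2m)$-bit design, because its output is determined by a seed and the labels $A_1,\dots,A_n$. This remains true if the designer chooses the $B_i$ adaptively.

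## III. Privacy in the Face of an Unknown Prior

Call a function $u:\mathcal B\to\mathbb R^r$, of any dimension $r$, *$k$-spread* if
$$
|u(b)|\le1\ \text{ for all } b,\qquad \mathbb E_\nu[uu^\top]\preceq I/k .
$$
Such a function describes features of the data among which no single direction stands out in the volunteer population. The Gram matrices of $k$-spread functions are the matrices $K\succeq0$ with $K(b,b)\le1$ and $N^{1/2}KN^{1/2}\preceq I/k$, where $N=\operatorname{diag}(\nu)$. They form a compact convex set. Define
$$
\Lambda_k(W)=\max_{u\ k\text{-spread}}\|T_Wu\|^2,
\qquad
\Phi_k=\sup_{f\in\mathcal F}\ \min_{W\in\mathcal W}\big[J(f,W)+\Lambda_k(W)\big].
$$
The penalty $\Lambda_k(W)$ is the value of a semidefinite program, and it is convex in $W$. The following theorem shows that it captures the price of not knowing the prior.

**Theorem 1.** *For all $\mu$, $\nu$ and $\mathcal W$, and all integers $k,t\ge1$ and $n\ge0$,*
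$$
L_{kt}\le\frac2\alpha\Big(\Phi_k+\frac1t\Big),
\qquad
L_n\ge\frac1{32m^2}\Big(\alpha\Phi_k-\frac nk\Big).
$$
*The upper bound is attained by Algorithm 1. If $\nu=\mu$, then every $\ell$-bit design has worst-case expected leakage at least $(\alpha\Phi_k-8\ell/k)/(32m^2)$.*

To read this as a sample complexity, let $k^*$ be the least $k$ with $\Phi_k\le\varepsilon$. Then $k^*\lceil1/\varepsilon\rceil$ samples suffice for leakage $4\varepsilon/\alpha$, and at least $\alpha\varepsilon(k^*-1)/2$ samples are needed for leakage $\alpha\varepsilon/(64m^2)$. Neither conversion depends on $|\mathcal B|$, $\mu$, $\nu$ or $\mathcal W$.

> **Algorithm 1: Design, audit and update.**
>
> **Input:** $\mu$, $\nu$, $\mathcal W$, and $kt$ samples.
>
> Set $f_1\equiv(1/m,\dots,1/m)$. For $i=1,\dots,t$:
>
> 1. Let $W_i$ minimize $J(f_i,W)+\Lambda_k(W)$ over $\mathcal W$. Write $T_i=T_{W_i}$.
> 2. From $k$ fresh samples, compute the estimate $\hat h_i$ of $T_if$ given by Lemma 1.
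> 3. Let $f_{i+1}$ be the $L^2(\mu)$ projection of $f_i+T_i^*(\hat h_i-T_if_i)$ onto $\mathcal F$.
>
> **Output:** the mapping $\frac1t\sum_iW_i$.

The proof uses two lemmas. The first says that a mapping with a small penalty can be audited: the adversary's belief can be estimated even when $f$ cannot.

**Lemma 1.** *For every $W$ there is an estimator $\hat h$, based on $k$ samples and taking values in the range of $T_W$, such that $\mathbb E\|\hat h-T_Wf\|^2\le\Lambda_k(W)$ for every link $f$.*

*Proof.* View functions on $\mathcal B$ as matrices with one row per symbol. Write $\|T_Wg\|^2=\operatorname{tr}(Qgg^\top)$ with $Q\succeq0$. Let $y(b,a)$ be the fraction of samples with $B_i=b$ and $A_i=a$. Then $\mathbb Ey=Nf$, and the covariance matrices of the columns of $y$ sum to at most $N/k$.

For a square matrix $G$, the estimator $T_W(Gy)$ therefore has mean squared error at most $\mathcal E(G,ff^\top)$, where
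$$
\mathcal E(G,K)=\operatorname{tr}\Big(Q\big[(I-GN)K(I-GN)^\top+GNG^\top/k\big]\Big).
$$
Let $K=UU^\top$ be any positive semidefinite matrix with diagonal at most one. Put $M=U^\top NU$ and $G=kU(I+kM)^{-1}U^\top$. The entries of $G$ lie in $[-k,k]$, and $(I-GN)U=U(I+kM)^{-1}$. Substituting,
$$
\mathcal E(G,K)=\operatorname{tr}\big(QU(I+kM)^{-1}U^\top\big).
$$
The rows of $U(I+kM)^{-1/2}$ have norm at most one. Their second moment matrix under $\nu$ is $M(I+kM)^{-1}\preceq I/k$. They thus form a $k$-spread function, so $\mathcal E(G,K)\le\Lambda_k(W)$.

The function $\mathcal E$ is convex in $G$ and affine in $K$. By the minimax theorem, one $G$ satisfies this bound for all such $K$, and in particular for every $K=ff^\top$. ∎

The second lemma turns a spread function into a random link that a designer with little information cannot cancel. For a $k$-spread $u$ and $\gamma\in\mathbb R^r$, let
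$$
g_\gamma(b)=e^{|u(b)|^2/2}\sin\langle\gamma,u(b)\rangle,\qquad\text{so that } |g_\gamma|\le\sqrt e .
$$

**Lemma 2.** *Let $\gamma$ be standard Gaussian and let $v$ be a fixed unit vector. Suppose a mapping $W$ and a uniformly bounded function $h$ of $\hat b$ are determined by a random variable $S$. Then*
$$
\mathbb E\|h+v\,T_Wg_\gamma\|^2\ge\tfrac12\,\mathbb E\big[\|h\|^2+\|T_Wu\|^2\big]-\kappa
$$
*in each of the following cases.*

1. *$S$ consists of an independent seed and a finite-valued observation. The log-likelihood of the observation has a bounded continuous gradient $\sigma$ in $\gamma$, with $\mathbb E[\sigma\sigma^\top]\preceq jI$. Here $\kappa=ej$.*
2. *$\nu=\mu$. Here $\kappa=2e\,I(\gamma;S)/k$.*

*Proof.* Put $\varphi(x,S)=\|h+v\,T_Wg_x\|^2$, and let $\gamma'$ be standard Gaussian and independent of $S$. We have $\mathbb Eg_{\gamma'}(b)=0$, and integration by parts gives $\mathbb E[\gamma'g_{\gamma'}(b)]=u(b)$. The cross term in $\varphi$ thus has mean zero. Bessel's inequality, applied at each $\hat b$ to the coordinates of $\gamma'$, gives
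$$
\mathbb E\varphi(\gamma',S)\ge\mathbb E\big[\|h\|^2+\|T_Wu\|^2\big].
$$
Since $(x+y)^2\le2x^2+2y^2$, it suffices to show that
$$
\sqrt{\mathbb E\varphi(\gamma',S)}\le\sqrt{\mathbb E\varphi(\gamma,S)}+\sqrt\kappa. \tag{2}
$$
Let $\Sigma=\mathbb E_\mu[uu^\top]$, whose trace is at most one. The sine is 1-Lipschitz, so
$$
\|T_W(g_x-g_{x'})\|^2\le e\,(x-x')^\top\Sigma(x-x'). \tag{3}
$$

In case 1, take $\gamma'$ independent of $(\gamma,S)$. Set $\gamma_\theta=\gamma\cos\theta+\gamma'\sin\theta$ and $\Psi(\theta)=\mathbb E\varphi(\gamma_\theta,S)$. With derivatives of $\varphi$ taken at $(\gamma_\theta,S)$, Gaussian integration by parts gives
$$
\mathbb E\langle\nabla\varphi,\gamma'\rangle=\sin\theta\;\mathbb E\operatorname{tr}\nabla^2\varphi,
\qquad
\mathbb E\langle\nabla\varphi,\gamma\rangle=\cos\theta\;\mathbb E\operatorname{tr}\nabla^2\varphi+\mathbb E\langle\nabla\varphi,\sigma\rangle .
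$$
Hence $\Psi'(\theta)=-\sin\theta\;\mathbb E\langle\nabla\varphi,\sigma\rangle$. By (3), $|\langle\nabla\varphi,\sigma\rangle|\le2\sqrt{\varphi\cdot e\,\sigma^\top\Sigma\sigma}$. Also $\mathbb E[\sigma^\top\Sigma\sigma]\le j$. The Cauchy–Schwarz inequality yields
$$
|\Psi'(\theta)|\le2\sin\theta\sqrt{ej\,\Psi(\theta)} .
$$
Integrating the resulting bound on the derivative of $\sqrt\Psi$ over $[0,\pi/2]$ gives (2).

In case 2, we use Talagrand's inequality [8]: any distribution $P$ on $\mathbb R^r$ can be coupled with the standard Gaussian at mean squared distance at most $2D(P\|\mathcal N(0,I))$. Apply it to the law of $\gamma$ given $S$. This produces a standard Gaussian $\gamma'$, independent of $S$, with $\mathbb E|\gamma-\gamma'|^2\le2I(\gamma;S)$. Here $\Sigma\preceq I/k$, so (3) and the triangle inequality give (2). ∎

**Proof of Theorem 1.** We start with the upper bound. Let $e_i=f_i-f$ and $\xi_i=\hat h_i-T_if$. Projection onto $\mathcal F$ does not increase the distance to $f$, and $T_i^*$ is a contraction. Therefore
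$$
\begin{aligned}
\|e_{i+1}\|^2&\le\|e_i-T_i^*(T_ie_i-\xi_i)\|^2\\
&\le\|e_i\|^2-2\langle T_ie_i,T_ie_i-\xi_i\rangle+\|T_ie_i-\xi_i\|^2\\
&=\|e_i\|^2-\|T_ie_i\|^2+\|\xi_i\|^2 .
\end{aligned}
$$
We have $\|e_1\|^2\le1$, and each round uses fresh samples. Summing and applying Lemma 1,
$$
\sum_i\mathbb E\|T_ie_i\|^2\le1+\sum_i\mathbb E\Lambda_k(W_i).
$$
By (1), $\|T_if\|^2\le2J(f_i,W_i)+2\|T_ie_i\|^2$. By construction, $J(f_i,W_i)+\Lambda_k(W_i)\le\Phi_k$. Hence
$$
\frac1t\sum_i\mathbb E\|T_if\|^2\le2\Phi_k+\frac2t .
$$
The output lies in $\mathcal W$, and the upper bound follows from convexity in $W$ and (1).

For the lower bounds, fix $f_0\in\mathcal F$ and let $\phi=\min_{W\in\mathcal W}[J(f_0,W)+\Lambda_k(W)]$. By (1) and the minimax theorem, there is a single $k$-spread $u$ such that
$$
\|T_Wf_0\|^2+\|T_Wu\|^2\ge\alpha\phi\qquad\text{for all }W\in\mathcal W .
$$
Let $s=1/(4m)$ and $v=(1,-1,0,\dots,0)/\sqrt2$. Consider the random link
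$$
f_\gamma=\frac{1-s}m\mathbf 1+sf_0+s\,g_\gamma v .
$$
Its entries sum to one, and each is at least $(1-s)/m-s\sqrt{e/2}\ge1/(2m)$. Thus $f_\gamma\in\mathcal F$. By (1) and Lemma 2 with $h=T_Wf_0$,
$$
\mathbb EJ(f_\gamma,W)\ge s^2\,\mathbb E\|T_Wf_0+v\,T_Wg_\gamma\|^2\ge\frac{\alpha\phi-2\kappa}{32m^2}.
$$

For an $n$-sample design, the Fisher information of one sample is
$$
\mathbb E_\nu\sum_a\frac{\nabla f_{\gamma,a}\nabla f_{\gamma,a}^\top}{f_{\gamma,a}}
\preceq2ms^2e\;\mathbb E_\nu[uu^\top]\preceq\frac e{16k}I .
$$
So case 1 applies with $\kappa=e^2n/(16k)\le n/(2k)$.

For an $\ell$-bit design, let $S$ be the seed together with the selected index. Then $I(\gamma;S)\le\ell\log2$, and case 2 applies with $\kappa\le4\ell/k$.

The worst case over links is at least the average over $\gamma$. Taking the supremum over $f_0$ completes the proof. ∎

## IV. Privacy for Large Alphabets

From now on, $\nu=\mu$, the released data lies in $\mathcal B$, and $\rho$ is a metric bounded by one. For $\delta,\lambda\in(0,1]$, define the *effective alphabet size*
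$$
R(\delta,\lambda)=\min_{W:\ \mathbb E\rho(B,\hat B)\le\delta}\ \#\{\text{PICs of }W\text{ that exceed }\lambda\}.
$$
A quantizer with $C$ cells has fewer than $C$ nonzero PICs. So $R(\delta,\lambda)$ is less than the size of any quantizer with distortion at most $\delta$. A noisy mapping, however, can have exponentially many outputs and few large PICs.

If $W$ has at most $r$ PICs above $\lambda$, then
$$
\Lambda_k(W)\le\lambda+r/k. \tag{4}
$$
Indeed, expand a $k$-spread $u$ in an orthonormal eigenbasis of $T_W^*T_W$. The squared norms of its coefficients sum to at most one, and each is at most $1/k$.

We now ask for a design that is nearly optimal for each prior separately. For this we allow *informed* mappings $p_{\hat B|A,B}$, which a user who knows her own attribute can apply. Let $\mathrm{OPT}(f,\Delta)$ be the least leakage of an informed mapping with distortion at most $\Delta$. It is at most the optimum considered in [2].

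A design that outputs informed mappings is *$(\delta,\varepsilon)$-competitive* if, for every input budget $\Delta\ge0$ and every link $f$, its expected distortion is at most $\Delta+\delta$ and its expected leakage is at most $\mathrm{OPT}(f,\Delta)+\varepsilon$. Here $f$ need not belong to $\mathcal F$.

> **Algorithm 2: Privacy mapping by soft quantization.**
>
> **Input:** $\mu,\Delta,\delta,\lambda$, and $k=\lceil(R(\delta,\lambda)+1)/\lambda\rceil$ samples.
>
> 1. Choose $W_0$ attaining $R(\delta,\lambda)$, and call its output $Z$.
> 2. Estimate $p_{A|Z}$: add the empirical law of $A$ to the estimate of $T_{W_0}f$ from Lemma 1, and project each value onto the simplex.
> 3. Under the estimated law of $(A,Z)$, minimize $I(A;\hat B)$ over $p_{\hat B|A,Z}$ subject to $\mathbb E\rho(Z,\hat B)\le\Delta+\delta$.
>
> **Output:** $W_0$ followed by this minimizer.

**Theorem 2.** *Let $\nu=\mu$, let $\rho\le1$ be a metric, and let $\delta\in(0,1]$.*

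*(a) If $0<\varepsilon\le\delta$ and $\lambda=(\varepsilon/(16m))^4$, then Algorithm 2 is $(3\delta,\varepsilon)$-competitive. It uses $\lceil(R(\delta,\lambda)+1)/\lambda\rceil$ samples.*

*(b) If $\lambda\in(0,1]$ and $\varepsilon\le\delta^3\lambda/2048$, then every $(\delta,\varepsilon)$-competitive $\ell$-bit design has*
$$
\ell\ge\frac\lambda{128}\big(R(3\delta,\lambda)-2\big).
$$
*In particular, this bounds $n\log_2m$ from below for every such design that uses $n$ samples, even adaptively chosen ones.*

For a sequence of data distributions with $m$ fixed, three statements are therefore equivalent. Polynomially many samples suffice at every fixed accuracy; polynomially many bits suffice at every fixed accuracy; and $R(\delta,\lambda)$ grows polynomially for every fixed $\delta$ and $\lambda$.

Part (b) needs a converse to (4).

**Lemma 3.** *If $W$ has distortion at most $\Delta$ and $\Lambda_k(W)\le\delta\lambda/8$, then some mapping with distortion at most $\Delta+\delta$ has at most $\delta k/2+2$ PICs above $\lambda$.*

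*Proof.* Regard Gram matrices as integral operators on $L^2(\mu)$. Then $\Lambda_k(W)$ is the maximum of $\operatorname{tr}(T_W^*T_WK)$ over $0\preceq K\preceq I/k$, subject to $K(b,b)\le1$. The last constraints hold strictly at $K=0$. Lagrange duality thus gives a function $\eta\ge0$ with
$$
\Lambda_k(W)=\mathbb E\eta(B)+\frac1k\operatorname{tr}\,(T_W^*T_W-\eta)_+ ,
$$
where $\eta$ acts by multiplication and $(\cdot)_+$ is the positive part. It follows that the set $E=\{\eta>\lambda/4\}$ has probability at most $\delta/2$. It also follows that the eigenvectors of $T_W^*T_W-\eta$ with eigenvalue above $\lambda/4$ span a space $H$ of dimension at most $\delta k/2$.

Run $W$, and declare failure if $B\in E$ or $\mathbb P(B\in E\mid\hat B)>1/2$. Failure has probability at most $2\mu(E)\le\delta$. Let $W'$ output a special symbol on failure, and $\hat B$ otherwise.

Let $g$ be a scalar function of mean zero, and put $g'=g\,\mathbf 1_{E^c}$. Impose the conditions
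$$
\mathbb E[g(B)\mathbf 1_{\text{failure}}]=0,\qquad \mathbb Eg'=0,\qquad g'\perp H .
$$
These amount to at most $\delta k/2+2$ linear equations. Under them, the special symbol contributes nothing to $\|T_{W'}g\|^2$. Each other output $\hat b$ of $W'$ contributes
$$
\frac{\mathbb P(\hat b)\,\mathbb E[g'\mid\hat b]^2}{\mathbb P(B\notin E\mid\hat b)},
$$
where the probabilities refer to $W$ and the denominator is at least $1/2$. Therefore
$$
\|T_{W'}g\|^2\le2\|T_Wg'\|^2\le2\Big(\mathbb E[\eta g'^2]+\frac\lambda4\|g'\|^2\Big)\le\lambda\|g\|^2 .
$$
By the Courant–Fischer theorem, $W'$ has at most $\delta k/2+2$ PICs above $\lambda$. Replacing the special symbol by a fixed element of $\mathcal B$ increases no PIC, and gives distortion at most $\Delta+\delta$. ∎

**Proof of Theorem 2.** (a) By Lemma 1 and (4), the estimate of $T_{W_0}f$ has mean squared error at most $2\lambda$. The empirical law of $A$ has mean squared error at most $1/k\le\lambda$. The two errors are orthogonal as functions of $Z$, and projecting onto the simplex does not increase the total. So the total variation distance $\tau$ between the true and estimated laws of $(A,Z)$ satisfies
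$$
\mathbb E\tau\le\tfrac12\sqrt{3m\lambda}\le\frac{\varepsilon^2}{256\,m^{3/2}} . \tag{5}
$$

Switching between these two laws changes the distortion of any $p_{\hat B|A,Z}$ by at most $\tau$. It changes the leakage by at most $\omega=\tau\log m+4\sqrt\tau$. To see the latter, couple the laws so that they agree with probability $1-\tau$. Conditioning on whether they agree changes each mutual information by at most the binary entropy $h_2(\tau)\le2\sqrt\tau$. The two conditional mutual informations differ by at most $\tau\log m$.

Now consider the following comparison mapping. Given $(a,z)$, draw $B'$ from the true $p_{B|A,Z}$, and apply the optimal informed mapping to $(a,B')$. Under the true law, $(A,Z,B')$ is distributed as $(A,Z,B)$. The leakage is thus $\mathrm{OPT}(f,\Delta)$, and $\mathbb E\rho(Z,\hat B)\le\Delta+\delta$.

Mix this mapping with $\hat B=Z$, giving the latter weight $\tau/(\Delta+\delta+\tau)\le\tau/\delta$. The mixture is feasible in Step 3. By convexity, its estimated leakage is at most $\mathrm{OPT}(f,\Delta)+\omega+(\tau/\delta)\log m$.

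The output of the algorithm therefore has true distortion at most $\Delta+2\delta+\tau$. Its true leakage exceeds the optimum by at most
$$
2\omega+(\tau/\delta)\log m\le3(\tau/\delta)\log m+8\sqrt\tau .
$$
By (5) and $\varepsilon\le\delta$, each of the last two terms has expectation at most $\varepsilon/2$, and $\mathbb E\tau\le\delta$.

(b) We may assume that $R=R(3\delta,\lambda)\ge3$. Let $k=\lceil(R-2)/\delta\rceil$, so that $\delta k/2+2<R$. By Lemma 3, every mapping $W$ of distortion at most $2\delta$ has $\Lambda_k(W)>\delta\lambda/8$. The minimax theorem gives a single $k$-spread $u$ with $\|T_Wu\|^2\ge\delta\lambda/8$ for all these mappings.

Use two values of $A$, written $\pm1$. With $s=\delta/4$, set
$$
\mathbb P(A=\pm1\mid B=b)=\tfrac12\big(1\pm s\,(g_\gamma(b)-\mathbb E_\mu g_\gamma)\big).
$$
Since $s|g_\gamma-\mathbb E_\mu g_\gamma|\le\delta$, this is a valid link, and $A$ is uniform. Each conditional law of $B$ is within total variation $\delta/2$ of $\mu$. Coupling each of them with $\mu$ shows that the optimum at budget $\delta/2$ is zero.

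Run the design at this budget. Let $W_+$ and $W_-$ be the mappings it applies for the two values of $A$, and let $W=(W_++W_-)/2$. The distortion of $W$ exceeds that of the informed mapping by at most $\delta/2$. Hence the averaged mapping $\mathbb EW$ has distortion at most $2\delta$. By convexity, $\mathbb E\|T_Wu\|^2\ge\delta\lambda/8$.

Let $P_\pm(\hat b)=\mathbb P(A=\pm1,\hat B=\hat b)$, and let $P$ be the output law of $W$ under $\mu$. Direct expansion gives
$$
P_++P_-\le2P,\qquad P_+-P_-=sP\,(h+T_Wg_\gamma),
$$
where
$$
h(\hat b)=\frac{\sum_b\mu(b)\big(W_+(\hat b|b)-W_-(\hat b|b)\big)}{2sP(\hat b)} .
$$
The function $h$ is bounded by $1/s$ and is determined by the design's output. By Pinsker's inequality,
$$
I(A;\hat B)\ge\frac12\sum_{\hat b}\frac{(P_+-P_-)^2}{P_++P_-}\ge\frac{s^2}4\|h+T_Wg_\gamma\|^2 .
$$
Case 2 of Lemma 2, with $v=1$, now yields
$$
\varepsilon\ge\frac{\delta^2}{64}\Big(\frac{\delta\lambda}{16}-\frac{4\ell}k\Big).
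$$
Since $\varepsilon\le\delta^3\lambda/2048$, we get $\ell\ge\delta\lambda k/128\ge\lambda(R-2)/128$. ∎

The same quantity controls Theorem 1, in which the mapping does not read $A$. Write $\Phi_k(\Delta)$ for $\Phi_k$ under the budget $\Delta$. Let $L^*(\Delta)=\sup_{f\in\mathcal F}\min_WJ(f,W)$ be the worst-case leakage at that budget when the prior is known.

**Proposition 1.** *In the setting of this section,*
$$
\Phi_k(\Delta+2\delta)\le L^*(\Delta)+\lambda+R(\delta,\lambda)/k .
$$
*If $\Delta+\delta\le1$ and $\delta k/2+2<R(\Delta+\delta,\lambda)$, then $\Phi_k(\Delta)\ge\max\{L^*(\Delta),\delta\lambda/8\}$.*

*Proof.* Apply a mapping attaining $R(\delta,\lambda)$ to get $Z$, and then draw $B'\sim p_{B|Z}$. The pair $(A,B')$ has the same marginals as $(A,B)$, so its link lies in $\mathcal F$. Apply to $B'$ the optimal mapping for that link at budget $\Delta$.

The composition has distortion at most $\Delta+2\delta$, leakage at most $L^*(\Delta)$, and at most $R(\delta,\lambda)$ PICs above $\lambda$. The first claim follows from (4). The second follows from Lemma 3 and the definition of $\Phi_k$. ∎

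**Reading $A$ is necessary for Theorem 2(a).** Let $\mu$ be uniform on two groups of $M$ symbols, with $M$ divisible by 8. Distances are $1$ across groups and a small $\zeta$ within groups, so $R(\zeta,\lambda)\le1$. Let $c(b)=\pm1$ indicate the group. Let $A=\psi(B)$, where $\psi$ is drawn uniformly from the $\pm1$-valued functions with mean $c/4$ on each group.

A designer who knows $\psi$ can compute $A$ from $B$. He obtains zero leakage at distortion $1/8+\zeta$ by moving mass $1/8$ across groups and releasing one representative per group.

After $n\le M/2$ samples, however, the posterior mean of $\psi(b)$ is $c(b)/4+O(n/M)$ at every unseen $b$. A learned $p_{\hat B|B}$ with expected distortion at most $1/4$ has $\mathbb E[c(B)c(\hat B)]\ge1/2$. Hence $\mathbb E[A\,c(\hat B)]\ge1/8-O(n/M)$. By Pinsker's and Jensen's inequalities, its expected leakage is at least $1/128-O(n/M)$.

## V. Results for High-Dimensional Data

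Let $\mathcal B=\{1,\dots,q\}^d$ with $q\ge2$, and let $\rho$ be the fraction of features that differ. By Fano's inequality, any mapping with distortion at most $\delta\le1/2$ satisfies
$$
I(B;\hat B)\ge H(B)-d\,\big(h_2(\delta)+\delta\log q\big).
$$
Its number of outputs is at least $e^{I(B;\hat B)}$, and so is one plus its $\chi^2$-information. Both are therefore exponential in $d$ when the entropy is linear and $\delta$ is small.

The effective alphabet size can be far smaller. Let
$$
D=H(B)-\sum_iH\big(B_i\mid(B_j)_{j\ne i}\big)
$$
be the dual total correlation of the features $B_1,\dots,B_d$. It vanishes when they are independent.

**Theorem 3.** *Let $0<\delta\le1/5$ and $0<\lambda<1$, and put $\beta=\log(1/\lambda)/(2\delta)$.*

*(a) If $\mu$ is a mixture of $C$ product distributions, then $R(\delta,\lambda)\le C(qd)^\beta$.*

*(b) For every $\mu$, $R(5\delta,\lambda)\le q^{(D+1)/\delta^3}(qd)^\beta$.*

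*(c) If $B$ consists of the first $d$ symbols of a fixed stationary ergodic process, then $R(\delta,\lambda)\le e^{o(d)}$.*

*(d) If $B$ consists of independent uniform bits, then for every even $j$ with $2\le j\le d$,*
$$
R(\delta,\lambda)\ge\binom dj\Big((1-2\delta)^{2j}-\lambda-\frac{j^2}d\Big).
$$

Part (d) shows that the degree $\beta$ has the right order as $\lambda\to0$. The upper bounds all come from one construction.

**Lemma 4.** *Let $B$ be coupled with $(V,U_1,\dots,U_r)$. Suppose that $V$ takes at most $C$ values, that each $U_i$ takes at most $q'$ values, and that the $U_i$ are independent given $V$. Form $U'$ by redrawing each $U_i$ from its law given $V$, independently with probability $t$. If $\mathbb E\rho(B,G(V,U'))\le\delta$ for some function $G$, then*
$$
R(\delta,\lambda)\le C\,(q'r)^{\log(1/\lambda)/(2t)} .
$$

*Proof.* Use the mapping $B\to(V,U)\to(V,U')\to G(V,U')$. It suffices to count the PICs of the middle step. For each value of $V$, take products of one-coordinate orthonormal bases that contain the constant function. Conditional expectation multiplies a basis function involving $j$ coordinates by $(1-t)^j$. Its squared singular value exceeds $\lambda$ only if $j\le j_0=\lfloor\log(1/\lambda)/(2t)\rfloor$. There are at most $C(1+r(q'-1))^{j_0}\le C(q'r)^{j_0}$ such functions. ∎

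**Proof of Theorem 3.** (a) Apply Lemma 4 with $V$ the mixture component, $U=B$, $G(V,U')=U'$ and $t=\delta$.

(b) If $D>\delta^3d$, the trivial bound $R\le q^d$ suffices. Otherwise, Austin [9, Theorem A] gives a random variable $Y$ with $I(Y;B)\le D$, such that the conditional laws $\mu_Y$ of $B$ can be coupled with product distributions at average distortion less than $2\delta$.

We reduce the number of components by soft covering [11]. Let $\theta=(D+1)/\delta$ and $C=\lceil e^\theta/\delta^2\rceil$, and draw independent copies $Y_1,\dots,Y_C$ of $Y$. The positive part of $\log(\mu_Y(B)/\mu(B))$ has mean at most $D+1$, so it exceeds $\theta$ with probability at most $\delta$. Split each $\mu_Y(b)$ according to whether it exceeds $e^\theta\mu(b)$. The part that does not has second moment at most $e^\theta\mu(b)^2$. Hence
$$
\mathbb E\,\mathrm{TV}\Big(\frac1C\sum_i\mu_{Y_i},\ \mu\Big)\le\delta+\frac12\sqrt{e^\theta/C}\le\frac{3\delta}2 .
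$$
For some choice of the $Y_i$, the distribution $\mu$ can therefore be coupled with a mixture of $C$ product distributions at distortion at most $4\delta$. Apply Lemma 4 to that mixture with $t=\delta$, for a total distortion of at most $5\delta$. Finally, $C\le q^{(D+1)/\delta^3}$ because $\delta\le1/5$.

(c) Fix $\eta>0$. By the weak Pinsker theorem [10], every ergodic system is isomorphic to the product of a Bernoulli shift and a system of entropy less than $\eta$. Approximate $B_0$ by a function of finitely many finite-valued observables of the two factors. This gives a finite-valued i.i.d. process $(U_i)$, an independent finite-valued stationary process $(V_i)$ of entropy rate less than $\eta$, an integer $w$ and a function $\psi$, such that for every $i$,
$$
\mathbb P\big(B_i\ne\psi(V_i,U_{i-w},\dots,U_{i+w})\big)\le\delta/3 .
$$
For large $d$, $H(V_1,\dots,V_d)\le\eta d$. By Markov's inequality, this vector lies in a set of size at most $e^{3\eta d/\delta}$, except with probability $\delta/3$. Let $V$ equal the vector when it lies in that set, and a fixed member of the set otherwise.

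Lemma 4 with $t=\delta/(3(2w+1))$ now bounds $R(\delta,\lambda)$ by $e^{3\eta d/\delta}$ times a polynomial in $d$. Since $\eta$ is arbitrary, the claim follows.

(d) Write the bits as $\pm1$, and let $k=\binom dj$. Let $u$ list all products of $j$ distinct bits, divided by $\sqrt k$. Then $u$ is $k$-spread and has mean zero.

Take any $W$ with distortion at most $\delta$. Let $B'$ be a conditionally independent copy of $B$ given $\hat B$, and put $X=\frac1d\sum_iB_iB_i'$. Comparing sampling of indices with and without replacement gives $\langle u(B),u(B')\rangle\ge X^j-j^2/d$. By the Cauchy–Schwarz inequality,
$$
\mathbb EX=\frac1d\sum_i\mathbb E\big[\mathbb E[B_i|\hat B]^2\big]\ge\Big(\frac1d\sum_i\mathbb E[B_i\hat B_i]\Big)^2\ge(1-2\delta)^2 .
$$
Since $j$ is even, Jensen's inequality gives
$$
\Lambda_k(W)\ge\|T_Wu\|^2=\mathbb E\langle u(B),u(B')\rangle\ge(1-2\delta)^{2j}-j^2/d .
$$
Comparing with (4) completes the proof. ∎

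By Theorems 2 and 3, at fixed accuracy and with $m$ and $q$ fixed, an informed mapping that is nearly optimal for an *arbitrary* link can be learned from $C\,d^{O(1)}$ samples when $\mu$ is a mixture of $C$ product distributions. For any known stationary ergodic source, $e^{o(d)}$ samples suffice. Learning an arbitrary link, in contrast, takes exponentially many samples already for uniform bits. Hiding an attribute can thus be much easier than learning to infer it.

## VI. Related Work

### A. Privacy

The framework is due to Calmon and Fawaz [1], and the two challenges were posed by Salamatian et al. [2]. Diaz et al. [3] bounded the gap between empirical and true guarantees for several leakage measures, with bounds that grow with the alphabet sizes. Makhdoumi and Fawaz [12] used maximal correlation to design mappings from the public distribution alone, which corresponds to having no samples. For $\nu=\mu$, our penalty is a bounded variant of the $k$-correlation of [6], divided by $k$.

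The closest results come from fair representation learning. Gitiaux and Rangwala [4] showed that finite $\chi^2$-information, which is the sum of all PICs, allows a given encoder to be certified from samples. They proved a converse for deterministic encoders. Jovanović et al. [5] obtained certificates for encoders with finitely many cells. Unlike our results, [3]–[5] do not assume that $\mu$ is known.

Kaleem [13] proved lower bounds on the number of labels needed for linear erasure with Gaussian classes. We know of no earlier characterization that covers every public distribution, every closed convex utility constraint and every design. The equivalence between samples and randomized descriptions has an analogue in differentially private learning [14].

### B. Quantization and Spectral Methods

Algorithm 2 follows the outline of the quantization scheme in [2], with a noisy channel in place of the clustering. The number of large eigenvalues of a graph is known as its threshold rank [15]. Spread functions are modeled on the comparison of local and global correlation in [16]. Lemma 4 uses the low-degree counting familiar from [17].

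Several other techniques are borrowed. The update in Algorithm 1 and its potential argument are those of the Widrow–Hoff rule [18], and the audit loop resembles multicalibration [19]. Lemma 1 follows the classical approach to linear minimax estimation [20]. Lemma 2 combines Gaussian rounding of semidefinite programs [21] with transport and interpolation arguments [8], [22]. The structure theorems behind Theorem 3(b) and (c) are Austin's [9], [10].

## VII. Conclusion

When the public distribution is known, one spectral penalty describes the worst-case cost of not knowing the prior, for any closed convex utility constraint. For bounded metric distortions and unbiased samples, it reduces to an effective alphabet size. That size governs both the samples and the bits needed for a near-optimal informed mapping, and it can be exponentially smaller than any quantizer. It remains open to find the exact dependence on the accuracy parameters, to characterize the cost of also learning $\mu$, and to determine when the design can be computed in time polynomial in the number of features.
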